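# False discovery rate control by the adaptive group bridge for clustered competing risks data

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive group bridge performs bi-level selection in the marginal Fine-Gray model. Its existing theory needs a tuning parameter $\lambda$ that outgrows the number $d$ of variables. We ask what error rate it controls when $\lambda$ stays bounded. With adaptive exponent one and the usual group weights, its stationarity conditions have the form of an e-value procedure for the false discovery rate (FDR). If each variable either has a strong effect or is orthogonal to the others in the information matrix, the FDR is asymptotically controlled within every group. For bridge exponent $\gamma=1/2$, level 5% is reached when $\lambda$ is ten times the largest design effect of the null variables. With correlated variables and weak effects, the FDR can instead tend to one for every diverging $\lambda=o(d)$. We repair this by capping each coefficient at twice its unpenalized estimate and listing the set of all variables as a further group. For $\gamma\le1/2$ the resulting estimator has FDR at most $C\log\lambda/\lambda+o(1)$, with $C$ free of $d$, for all well-conditioned information matrices and with no sparsity or minimum signal condition. At $\gamma=1/2$ this rate is sharp up to the logarithm. For $\gamma>1/2$, uniform control needs $\lambda$ of order $d^{2\gamma-1}$. We assume bounded covariates, linear predictors, cluster sizes and score covariance, independent censoring, and $\lambda^2d^3\log m=o(m)$ for $m$ clusters.

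**Keywords** Adaptive penalty; clustered data; competing risks data; e-value; false discovery rate; group bridge

## 1 Introduction

Studies of competing risks often end with a list of prognostic factors. A transplant registry, for example, may screen donor and patient characteristics for their effect on chronic graft-versus-host disease, with death as a competing event and patients clustered by center. The model of Fine and Gray (1999) and its marginal version for clusters (Zhou et al, 2012) are standard tools for this purpose. A reader of the list wants to know what fraction of it is likely to be spurious, which is what the FDR measures (Benjamini and Hochberg, 1995).

When the variables form groups, the group bridge selects at both levels (Huang et al, 2009, 2014). Ahn et al (2018) added the adaptive weights of Zou (2006) and proved within-group selection consistency in the marginal Fine-Gray model. For adaptive exponent one, their conditions include $\lambda/d\to\infty$, $d^4/m\to0$, and nonzero coefficients bounded away from zero. Their theory does not cover a moderate $\lambda$, or effects comparable to their standard errors.

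FDR guarantees for the support of a penalized estimator have been tied to special designs. Abramovich et al (2006) linked FDR thresholding to concave complexity penalties in the normal means model. SLOPE and its group and bi-level versions control the FDR under orthogonal designs (Bogdan et al, 2015; Brzyski et al, 2019; Feser and Evangelou, 2023). Kos and Bogdan (2020) covered independent Gaussian predictors under sparsity and minimum signal conditions. For the lasso, high power forces false discoveries under linear sparsity, even with independent predictors (Su et al, 2017). Miller and Breheny (2019) treated penalized Cox regression, but their marginal FDR counts only selections that are unrelated to the outcome even marginally. The bounds of van de Geer et al (2011) for the adaptive lasso allow general designs, but they compare the false positives with an oracle model, not with the selected one.

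One can also attach a separate testing step to a fitted model (Benjamini and Yekutieli, 2001; Wang and Ramdas, 2022). Recent proposals of this kind for the Cox model include Mehler et al (2026) and the multilayer procedure of arXiv:2612.43257. Our question concerns the penalized estimator itself.

We show that the adaptive group bridge already contains an FDR procedure, although it was not designed as one. Under an orthogonality condition this gives an explicit bound in each group. Without that condition, a null variable can stand in for many weak effects. A cap on the coefficients removes this failure at bounded $\lambda$ if and only if $\gamma\le1/2$. To our knowledge, this is the first FDR bound for the support of a penalized likelihood estimator that holds over all well-conditioned designs, needs no sparsity or minimum signal condition, and uses a tuning parameter free of the dimension.

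Section 2 gives the FDR bounds and an algorithm. Section 3 gives lower bounds, and Section 4 concludes. The conditions and proofs are in the Appendix.

## 2 Methods

### 2.1 Notations

There are $m$ independent clusters. A subject has event time $T$, cause $\epsilon\in\{1,2\}$, censoring time $T^c$ and covariates $Z\in\mathbb R^d$. Follow-up ends at $\tau$. Put $X=T\wedge T^c$ and $\Delta=1(T\le T^c\wedge\tau,\epsilon=1)$. The cumulative incidence of cause 1 is
$$F_1(t\mid Z)=1-\exp\{-\Lambda_{10}(t)e^{\beta_0^TZ}\}.$$

Let $\mathbb P_mf$ be $m^{-1}$ times the sum of $f$ over all subjects, and let $\mathbb Pf=E\,\mathbb P_mf$. Let $\hat G$ be the Kaplan-Meier estimator of the censoring survival function $G$. Define
$$\hat Y(t)=1(X\ge t)+1(X<t,\,T\le T^c,\,\epsilon=2)\,\hat G(t)/\hat G(X),$$
$$\hat S^{(r)}(\beta,t)=\mathbb P_m\{\hat Y(t)e^{\beta^TZ}Z^{\otimes r}\},\qquad \bar N(t)=\mathbb P_m\{\Delta\,1(X\le t)\}.$$
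Up to a constant, the negative log pseudo-likelihood is the convex function
$$\ell(\beta)=-m\,\mathbb P_m(\Delta\beta^TZ)+m\int_0^\tau\log\hat S^{(0)}(\beta,t)\,d\bar N(t).$$
Its minimizer is $\tilde\beta$, and the score is $U=-\nabla\ell$. The information per cluster is $\Omega$, and the covariance of a cluster's contribution to the score is $\Gamma$. Both are defined in the Appendix.

The groups $A_1,\dots,A_K$ may overlap, and each variable lies in at most $\omega$ of them. Variable $j$ is *null* if $\beta_{j0}=0$ and *selected* if $\hat\beta_j\ne0$. Let $R$ and $V$ count the selected variables and the selected null variables. Let $R_k$ and $V_k$ be the same counts within $A_k$. Then
$$\mathrm{FDR}=E\frac{V}{R\vee1},\qquad \mathrm{FDR}_k=E\frac{V_k}{R_k\vee1}.$$

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_\Omega^2=x^T\Omega x$. Limits are taken as $m\to\infty$. The distribution of the data, the groups, $d$ and $\lambda$ may all depend on $m$. Positive constants $c$ and $C$ depend only on $\gamma$ and the constants in Conditions (A1)–(A4) of the Appendix.

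### 2.2 The adaptive group bridge

Fix $0<\gamma<1$. We take adaptive exponent one and the customary group weights $|A_k|^{1-\gamma}$. As in the garrote of Breiman (1995), write $\beta=u\circ\tilde\beta$, with $u_j=0$ if $\tilde\beta_j=0$. The criterion of Ahn et al (2018) becomes
$$\mathcal L(\beta)=\ell(\beta)+\lambda\sum_{k=1}^K|A_k|^{1-\gamma}S_k^\gamma,\qquad S_k=\sum_{j\in A_k}|u_j|.\tag{1}$$

At a local minimizer, moving a selected coefficient toward zero cannot lower $\mathcal L$. Hence
$$\operatorname{sign}(u_j)\,\tilde\beta_jU_j(\hat\beta)\ \ge\ \gamma\lambda\sum_{k:\,j\in A_k}\Big(\frac{|A_k|}{S_k}\Big)^{1-\gamma}\quad\text{for every selected }j.\tag{2}$$

We call $\hat\beta$ a *fit* if it satisfies (2) and $\mathcal L(\hat\beta)\le\mathcal L(\tilde\beta)$. Global minimizers are fits. So are the limit points of the reweighted lasso iteration started at $\tilde\beta$, which repeatedly replaces the penalty by its tangent in $|u|$ and minimizes. This iteration decreases $\mathcal L$. If (2) failed at a limit point, it would decrease $\mathcal L$ by a fixed amount infinitely often.

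Put $q=1/(1-\gamma)$. Keeping one term of the sum in (2) gives the following lemma.

**Lemma 1** *For any fit and any selected $j\in A_k$,*
$$\Big|\frac{\tilde\beta_jU_j(\hat\beta)}{\gamma\lambda}\Big|^q\ \ge\ \frac{|A_k|}{S_k}.$$

The sum $S_k$ is a soft count of the selections in $A_k$. With $R_k$ in its place, Lemma 1 is the self-consistency condition of Blanchard and Roquain (2008), in the e-value form of Wang and Ramdas (2022). The weight $|A_k|^{1-\gamma}$ supplies exactly the multiplicity factor $|A_k|$. Two obstacles remain: $S_k$ can exceed $R_k$, and $U_j(\hat\beta)$ contains signal from other variables.

Call variable $j$ *isolated* if $\Omega_{jj'}=0$ for all $j'\ne j$. Given a sequence $M_m\to\infty$, call it *strong* if $|\beta_{j0}|\ge M_m\sqrt{d/m}$. For $\chi\sim\chi^2_1$, let
$$\alpha(t)=E\{(\chi/t)^q\,1(\chi\ge t)\}.$$

**Theorem 1** *Assume (A1)–(A5), and let $\lambda$ be fixed. Suppose that every variable is isolated or strong, and that $\Gamma_{jj}\le\kappa\,\Omega_{jj}$ for all null $j$, where $\kappa$ is a constant. Let $\pi_k$ be the proportion of null variables in $A_k$. Then every fit satisfies, uniformly in $k$,*
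$$\mathrm{FDR}_k\le\pi_k\,\alpha(\gamma\lambda/\kappa)+o(1).$$

For $\gamma=1/2$ we have $\alpha(t)=3P(\chi^2_5\ge t)/t^2$. Table 1 lists some values. They do not depend on the number, sizes or overlaps of the groups.

**Table 1** The bound $\alpha(\gamma\lambda/\kappa)$ for $\gamma=1/2$.

| $\lambda/\kappa$ | 6 | 8 | 10 | 12 | 15 |
|---|---|---|---|---|---|
| Bound | 0.233 | 0.103 | 0.0499 | 0.0255 | 0.00992 |

**Remark 1** For an isolated variable, $\Gamma_{jj}/\Omega_{jj}$ is the design effect, that is, the ratio of the sandwich variance to the model-based variance. The off-diagonal entries of $\Gamma$ play no role in the bound.

### 2.3 The capped adaptive group bridge

We now drop the assumption that variables are isolated or strong. Impose the cap
$$|\beta_j|\le2|\tilde\beta_j|,\qquad j=1,\dots,d,\tag{3}$$
so that $S_k\le2R_k$. Moving toward zero remains feasible, so constrained minimizers still satisfy (2). A *capped fit* is a fit that obeys (3). Under the conditions of Ahn et al (2018), their estimator has each $u_j$ equal to zero or close to one with probability tending to one. The cap is then inactive.

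Define
$$\Phi(v)=\lambda d^{1-\gamma}\|v\|_1^\gamma .$$
By Hölder's inequality, the penalty in (1) is at most $\omega\Phi(u)$. It is at least $\Phi(u)$ if $\{1,\dots,d\}$ is one of the groups. We call a capped fit *well started* if
$$\mathcal L(\hat\beta)\le\ell(v\circ\tilde\beta)+2\omega\Phi(v)+1\quad\text{for all }v\in[-2,2]^d.\tag{4}$$

A global minimizer of (1) under (3) is well started. Global optimization is not needed, however, since the following algorithm also yields a well-started fit.

1. Compute $\tilde\beta$.
2. For $t=2d,d,d/2,\dots$, minimize $\ell(v\circ\tilde\beta)$ subject to $\|v\|_\infty\le2$ and $\|v\|_1\le t$. Stop after the first $t$ with $\omega\lambda d^{1-\gamma}t^\gamma\le1$.
3. Keep the solution with the smallest value of $\mathcal L$.
4. From it, run the reweighted lasso iteration under (3), and take a limit point.

Step 2 consists of $O(\log(\lambda d))$ convex programs, the first of which returns $\tilde\beta$. To verify (4), use the smallest $t$ in the grid with $t\ge\|v\|_1$.

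**Theorem 2** *Assume (A1)–(A5). In parts 1 and 2, let $\{1,\dots,d\}$ be one of the groups and let $\hat\beta$ be a well-started capped fit.*

1. *False discovery rate:*
$$\mathrm{FDR}\le C\,\frac{\log\lambda+d^{(2\gamma-1)_+}}{\lambda}+o(1).$$
2. *Estimation: if $\beta_0$ has $s\ge1$ nonzero entries, then with probability at least $1-C/\lambda-o(1)$,*
$$m\|\hat\beta-\beta_0\|^2\le C\lambda d^{1-\gamma}s^\gamma .$$
3. *General groups: if $\gamma<1/2$, then every capped fit satisfies*
$$\frac{\sum_k|A_k|\,\mathrm{FDR}_k}{\sum_k|A_k|}\le C\,\frac{\log\lambda}{\lambda}+o(1).$$

For $\gamma\le1/2$, part 1 gives any prescribed FDR level with a value of $\lambda$ that does not depend on $d$, $m$ or $\beta_0$.

Part 2 shows that this is not achieved by selecting nothing. On its event, for every $x>0$, at most $Cs/x$ variables with $m\beta_{j0}^2\ge x\lambda(d/s)^{1-\gamma}$ are missed. Suppose, for example, that a fixed fraction of the effects are nonzero. If they all exceed a large constant times $m^{-1/2}$, most of them are found while the FDR remains small.

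The guarantee extends to the group level when the original groups are small.

**Corollary 1** *In the setting of Theorem 2(1), suppose that the groups other than $\{1,\dots,d\}$ cover all variables and have at most $p$ members each. Among these groups, call one selected if it contains a selected variable, and null if all its variables are null. Their FDR is at most $\omega p$ times the bound in Theorem 2(1).*

Indeed, at most $\omega V$ null groups are selected, and at least $R/p$ groups are selected.

## 3 A composite score example

Clinical models often contain a dichotomized risk score together with its components. The score may have no effect of its own while each component has a weak one. We use such a model to show that the cap and the restriction $\gamma\le1/2$ are both needed.

Index the variables by $0,1,\dots,n+s$, so that $d=n+s+1$. Let $Z_1,\dots,Z_{n+s}$ be independent and uniform on $\{-2,2\}$, and put
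$$Z_0=2\operatorname{sign}(Z_1+\dots+Z_n).$$
The score $Z_0$ is null. Its $n$ components have coefficients $\theta\sqrt{\lambda/m}$, with $0<\theta\le1$. The last $s$ variables have coefficients $d/\sqrt m$, and $s$ does not depend on $m$.

Clusters have size one, and there is no censoring before $\tau=\log2$. We take
$$F_1(t\mid Z)=1-\{1-(1-e^{-t})/2\}^{\exp(\beta_0^TZ)}.$$
The remaining probability goes to cause 2, with standard exponential event times. All variables form a single group.

**Theorem 3** *Let $d\to\infty$ and assume (A5). For large $m$, these models satisfy (A1)–(A4) with absolute constants. Let $\hat\beta$ be a global minimizer of (1), with or without the cap. For suitable $\theta$ and $s$:*

1. *Without the cap, for any $\gamma\in(0,1)$: if $\lambda/d\to0$, then $\mathrm{FDR}\ge1-C/\lambda-o(1)$.*
2. *With the cap and $\gamma>1/2$: if $\lambda/d^{2\gamma-1}\to0$, then $\mathrm{FDR}\ge1-C/\lambda-o(1)$.*
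3. *With the cap and $\gamma=1/2$: for every sufficiently large fixed $\lambda$, $\liminf\mathrm{FDR}\ge c/\lambda$.*

In parts 1 and 2, with probability at least $1-C/\lambda-o(1)$, the null score is the only variable selected. Without the cap, its coefficient can grow to about $\sqrt d$ standard errors and absorb the weak effects. With the cap, it can still lower $\ell$ by an amount of order $\sqrt{\lambda d}$, at a penalty of $\lambda d^{1-\gamma}$. These two quantities have the same order in $d$ exactly when $\gamma=1/2$.

**Remark 2** By Theorems 2 and 3, the smallest $\lambda$ that gives the capped estimator a small FDR uniformly has order $d^{(2\gamma-1)_+}$. At that value, the squared signal size $\lambda(d/s)^{1-\gamma}$ in Theorem 2(2) has order
$$(d/s)^{1-\gamma}\ \text{ for }\gamma\le\tfrac12,\qquad (d/s)^{1/2}(ds)^{\gamma-1/2}\ \text{ for }\gamma\ge\tfrac12 .$$
For every sparsity level $s$, this is minimized at $\gamma=1/2$.

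## 4 Conclusion

At a fixed tuning parameter, the adaptive group bridge controls the within-group FDR when each variable is isolated or strong. With a cap and one additional group, it controls the overall FDR for all well-conditioned designs at bounded $\lambda$, provided that $\gamma\le1/2$. The square-root bridge lies exactly on this boundary.

The results have limitations. The constant in Theorem 2 depends on the conditioning of $\Omega$ and is not computed, so only Theorem 1 gives a numerical tuning rule. A factor $\log\lambda$ separates the upper and lower bounds at $\gamma=1/2$. We do not cover data-driven choices of $\lambda$, covariate-dependent censoring, or $d>m$. Finally, the signal size in Theorem 2(2) is polynomial in $d/s$. For very sparse effects, a multiple testing procedure applied to Wald statistics can detect smaller signals.

## Appendix

Define
$$s^{(r)}(t)=G(t)\,\mathbb P\big[\{1-F_1(t\mid Z)\}e^{\beta_0^TZ}Z^{\otimes r}\big],\qquad 
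\Omega=\int_0^\tau\Big\{s^{(2)}-\frac{(s^{(1)})^{\otimes2}}{s^{(0)}}\Big\}\,d\Lambda_{10}.$$
Let $D_i$ be the contribution of cluster $i$ to the linear expansion of $U(\beta_0)$, including the term due to $\hat G$, as in Zhou et al (2012). It is constructed in the proof of Lemma 2. Put $\Gamma=\operatorname{Cov}(D_i)$. The bounds in the following conditions do not depend on $m$.

- **(A1)** The clusters are independent and identically distributed, and their sizes are bounded. The model for $F_1$ holds given the cluster size. Each subject's censoring time has survival function $G$ and is independent of that subject's $(T,\epsilon,Z)$ and cluster size. Neither $T$ nor $T^c$ has an atom in $[0,\tau]$. Dependence within clusters is otherwise arbitrary.
- **(A2)** The covariates are fixed in time. The quantities $\|Z\|_\infty$, $|\beta_0^TZ|$ and $\Lambda_{10}(\tau)$ are bounded, and $\mathbb P\,1(X\ge\tau)$ is bounded away from zero.
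- **(A3)** The eigenvalues of $\Omega$ lie in $[a_1,a_2]$ with $a_1>0$, and $\|\Gamma\|\le a_2$.
- **(A4)** Each variable lies in at least one and at most $\omega$ groups.
- **(A5)** $\lambda\ge2$ and $\lambda^2d^3\log m/m\to0$.

If $\tilde\beta$ does not exist, we set $\hat\beta=0$. We use the rescaled quantities
$$\mu=\sqrt m\,\beta_0,\quad y=\sqrt m\,\tilde\beta,\quad \xi=y-\mu,\quad z=\Omega\xi,\quad z^\circ=m^{-1/2}\sum_iD_i,$$
and $L(b)=\ell(b/\sqrt m)-\ell(\tilde\beta)$. For a fit, write $b=\sqrt m\,\hat\beta=u\circ y$ and $r=-\nabla L(b)$. Thus $\tilde\beta_jU_j(\hat\beta)=y_jr_j$.

### A.1 A quadratic approximation

**Lemma 2** *Under (A1)–(A5) there are a constant $\sigma$, sequences $\delta_m\to0$ and $h_m\to\infty$, and events $\mathcal E$ with $P(\mathcal E)\to1$, such that $\tilde\beta$ exists on $\mathcal E$ and the following hold for large $m$.*

*(a) On $\mathcal E$, $\|\xi-\Omega^{-1}z^\circ\|\le\delta_m$ and $\|\xi\|\le C\sqrt{h_md}$.*

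*(b) On $\mathcal E$, the function $L(b)-\frac12\|b-y\|_\Omega^2$ is $\delta_m$-Lipschitz on $\mathcal B=\{b:\|b-y\|\le h_m\sqrt{\lambda d}\}$.*

*(c) On $\mathcal E$, every fit satisfies $\|b-y\|+\|r\|\le C\sqrt{\lambda d}$.*

*(d) With $w_j=\exp\{(\xi_j^2+z_j^2)/\sigma^2\}$, we have $E(w_j1_{\mathcal E})\le2$ for every $j$.*

**Proof.** Put $\eta_m=(\log m/m)^{1/2}$. Call a real process on $[0,\tau]$ *regular* if it can be written as $f+\bar\phi+\rho$ with the following properties. The function $f$ is deterministic, and $\bar\phi=m^{-1}\sum_i\phi_i$ with $\phi_i$ a centered function of cluster $i$. Both $f$ and $\phi_i$ are bounded by $C$. With probability at least $1-Cm^{-2}$, we have $\sup|\bar\phi|\le C\eta_m$ and $\sup|\rho|\le C\eta_m^2$.

Let $\bar K(t)=\mathbb P_m\{\psi\,1(X\le t)\}$ for a bounded mark $\psi$, and let $k=E\bar K$. Splitting $\psi$ by sign, we may take $\psi\ge0$. Divide $[0,\tau]$ into $m$ cells of equal $k$-mass. Hoeffding's inequality at the endpoints and monotonicity show that $\bar K$ is regular. The same argument applies to $\int_0^tf\,d\bar K$ for bounded deterministic $f$.

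By Taylor's formula, regularity is preserved by sums, products, exponentials, and quotients whose denominators have deterministic parts bounded away from zero. It is also preserved by integration against $\bar K$, because
$$\int_0^t(f+\bar\phi+\rho)\,d\bar K=\int_0^tf\,d\bar K+\int_0^t\bar\phi\,dk+\int_0^t\bar\phi\,d(\bar K-k)+\int_0^t\rho\,d\bar K .$$
Only the third term needs comment. For fixed $t$, it is a degenerate U-statistic of order two with bounded kernel, plus diagonal terms of size $O(1/m)$. Such a statistic exceeds $x/m$ in absolute value with probability at most $Ce^{-cx}$ (Arcones and Giné, 1993, Proposition 2.3). Hence the term is $O(\eta_m^2)$ at all cell endpoints with the required probability. Within a cell it varies by $O(\eta_m^2)$, since $\bar\phi$ and the $\bar K$-mass of the cell are both $O(\eta_m)$.

It follows that the Nelson-Aalen estimator for censoring is regular. Its jumps are $O(1/m)$, because ties occur only within clusters, so it differs from $-\log\hat G$ by $O(1/m)$. Thus $\hat G$ is regular with deterministic part $G$. Each entry of $\hat S^{(r)}(\beta_0,t)$ is an at-risk average plus $\hat G(t)$ times an integral of $1/\hat G$ against some $\bar K$. It is therefore regular, with deterministic part given by $s^{(r)}$.

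Under the model, $E\,d\bar N=s^{(0)}d\Lambda_{10}$ and $\mathbb P(\Delta Z)=\int_0^\tau s^{(1)}d\Lambda_{10}$. So the entries of $U(\beta_0)/m$ and $\nabla^2\ell(\beta_0)/m$ have regular expansions with deterministic parts $0$ and $\Omega$. The linear part of the former is $m^{-1}\sum_iD_i$, with $\|D_i\|_\infty\le C$. A union bound over the entries gives, with probability tending to one,
$$\|m^{-1/2}U(\beta_0)-z^\circ\|\le C\sqrt{d/m}\,\log m,\qquad \|m^{-1}\nabla^2\ell(\beta_0)-\Omega\|\le Cd\eta_m .$$

Choose $h_m\to\infty$ with $h_m^4\lambda^2d^3\log m/m\to0$. Let $\mathcal E$ be the event on which these two bounds hold and $\|z^\circ\|^2\le h_md$. Since $E\|z^\circ\|^2\le a_2d$, we have $P(\mathcal E)\to1$.

If $\|\sqrt m\,\beta-\mu\|\le2h_m\sqrt{\lambda d}$, then $|(\beta-\beta_0)^TZ|\le Ch_md\sqrt{\lambda/m}$. The Hessian is a sum of weighted covariance matrices. Changing the weights by factors within $e^{\pm x}$ changes such a matrix by a factor within $e^{\pm2x}$ in the positive semidefinite order (compare Huang et al, 2013). Throughout this ball, therefore,
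$$\|m^{-1}\nabla^2\ell(\beta)-\Omega\|\le C(d\eta_m+h_md\sqrt{\lambda/m}).$$
The product of this bound and the radius tends to zero. So the rescaled gradient equals $\Omega(\sqrt m\,\beta-\mu)-z^\circ+o(1)$ uniformly on the ball, and it points outward on the boundary. This gives the existence of $\tilde\beta$, and (a) and (b).

The Hessian bound also gives $L(b)\ge a_1\|b-y\|^2/4$ on $\mathcal B$. A fit has $L(b)\le\omega\lambda d$, so (c) follows by convexity.

Finally, each entry of $z^\circ$ and of $\Omega^{-1}z^\circ$ has variance at most $C$ and is a sum of independent centered terms bounded by $C\sqrt{d/m}$. Bernstein's inequality bounds its tail by $2e^{-cx^2}$ for $x\le\sqrt{m/d}$. On $\mathcal E$ the entry is at most $C\sqrt{h_md}\le\sqrt{m/d}$. With (a) and the Cauchy-Schwarz inequality, this proves (d) for a large enough $\sigma$. ∎

From now on we work on $\mathcal E$, whose complement contributes $o(1)$ to every FDR. Let $\bar w=d^{-1}\sum_jw_j$. By (d), the event $\{\bar w>\lambda\}\cap\mathcal E$ has probability at most $2/\lambda$. When $\bar w\le\lambda$,
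$$\sum_j|v_j|(\xi_j^2+z_j^2)\le C\,\frac{\log\lambda}{\lambda}\,\Phi(v)\quad\text{for all }v\in[-2,2]^d.\tag{5}$$
Indeed, with $t=\|v\|_1$, Jensen's inequality bounds the left side by $\sigma^2t\log(2d\lambda/t)$. Now use $\log(\lambda x)\le Cx^{1-\gamma}\log\lambda$ for $x\ge1$.

### A.2 Proof of Theorem 1

With probability tending to one, $\|\xi\|\le M_m\sqrt d/2$. Lemma 2(c) then gives $|u_j|\le1+o(1)$ uniformly over the strong variables.

Fix $k$ with $R_k\ge1$. Put $x=S_k/R_k$ and $t_k=\gamma\lambda(|A_k|/S_k)^{1-\gamma}$, so that $t_k\ge\gamma\lambda x^{\gamma-1}$. For an isolated $j$, Lemma 2(b) gives $|r_j-\Omega_{jj}(y_j-b_j)|\le\delta_m$. If this $j$ lies in $A_k$ and is selected, then (2) yields
$$\Omega_{jj}y_j^2(1-|u_j|)+\delta_m|y_j|\ge t_k.\tag{6}$$
When $|u_j|>1$, the left side is at most $\delta_m^2/\{4a_1(|u_j|-1)\}$. Hence $|u_j|\le1+\delta_m^2/(4a_1t_k)$.

Averaging over the selected variables in $A_k$ gives $x\le1+o(1)+o(1)x^{1-\gamma}$. Therefore $x\le1+o(1)$ uniformly in $k$. In particular, $t_k$ is bounded away from zero.

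Null variables are isolated. By (6), there is a deterministic $\lambda'\to\lambda$ such that every selected null $j\in A_k$ satisfies
$$\Omega_{jj}\xi_j^2\ge\gamma\lambda'(|A_k|/R_k)^{1-\gamma}.$$
With $f(x)=x^q1(x\ge1)$, it follows that
$$\frac{V_k}{R_k\vee1}\le\frac1{|A_k|}\sum_{j\in A_k,\ \beta_{j0}=0}f\Big(\frac{\Omega_{jj}\xi_j^2}{\gamma\lambda'}\Big).$$

Take any sequence of null indices $j=j_m$, and a subsequence along which $\Gamma_{jj}/\Omega_{jj}\to\kappa'\le\kappa$. By Lemma 2(a) and the Lindeberg theorem, $\Omega_{jj}\xi_j^2$ converges in distribution to $\kappa'\chi$. The function $f$ is nondecreasing and continuous except at 1, and Lemma 2(d) gives uniform integrability. So the expectation of each summand on $\mathcal E$ is at most $\alpha(\gamma\lambda/\kappa)+o(1)$, uniformly in $j$. ∎

### A.3 Proof of Theorem 2

We may assume that $\lambda$ exceeds a large constant, since otherwise the claims hold after enlarging $C$. Put $d_\gamma=d^{(2\gamma-1)_+}$ and
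$$Q(v)=\tfrac12\|(1-v)\circ y\|_\Omega^2,\qquad Q_0(v)=\tfrac12\|(1-v)\circ\mu\|_\Omega^2 .$$

**Part 1.** The score $r$ contains the signal that the fit leaves out. We show that this contribution is close to a deterministic vector, so that it cannot align with the noise.

*Step 1: a deterministic reference.* Let $u^*$ minimize $Q_0+6\omega\Phi$ over $[-2,2]^d$. Put $\mu^*=(1-u^*)\circ\mu$ and $r^*=\Omega\mu^*$. Comparison with $v=(1,\dots,1)$ gives $\|\mu^*\|^2+\|r^*\|^2\le C\lambda d$. Since these vectors are deterministic, Lemma 2(d) gives
$$E\{(\|r^*\circ\xi\|^2+\|\mu^*\circ z\|^2)1_{\mathcal E}\}\le C\lambda d.\tag{7}$$

For $v\in[-2,2]^d$ we have $\|v\|\le\min\{\|v\|_1,(2\|v\|_1)^{1/2}\}$. Treating $\|v\|_1\le1$ and $1\le\|v\|_1\le2d$ separately gives
$$\Phi(v)\ge c\lambda(d/d_\gamma)^{1/2}\|v\|.$$

Fix a small constant $\eta\in(0,1)$, chosen in Step 2. By (5), (7) and Markov's inequality, the following hold for all $v\in[-2,2]^d$, outside an event of probability at most $Cd_\gamma/(\eta^2\lambda)$:
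$$\sum_j|v_j|(\xi_j^2+z_j^2)\le\eta^2\Phi(v),\qquad(\|r^*\circ\xi\|+\|\mu^*\circ z\|)\,\|v\|\le\eta\,\Phi(v).\tag{8}$$
We assume (8) for the rest of part 1.

*Step 2: stability.* Put
$$\zeta=(u^*-u)\circ\mu,\qquad \Theta=Q_0(u)-Q_0(u^*),\qquad \Psi=\Phi(u)+\Phi(u^*)+1.$$
We have
$$(1-u)\circ y=\mu^*+\zeta+\xi-u\circ\xi.\tag{9}$$
Expanding the squares gives
$$\begin{aligned}Q(u)-Q(u^*)-\Theta={}&\langle\zeta,z\rangle-\langle r^*\circ\xi,u-u^*\rangle-\langle\Omega\zeta,u\circ\xi\rangle\\&-\langle z\circ\xi,u-u^*\rangle+\tfrac12\|u\circ\xi\|_\Omega^2-\tfrac12\|u^*\circ\xi\|_\Omega^2 .\end{aligned}$$
By (8), each of the last five terms is at most $C\eta(\Psi+\|\zeta\|^2)$ in absolute value.

For the first term, let $J=\{j:|u_j^*|>1/2\}$. By (8), $\|z_J\|^2\le2\eta^2\Psi$. Outside $J$ we have $|\mu_j|\le2|\mu_j^*|$. Thus
$$|\langle\zeta,z\rangle|\le\|\zeta\|\,\|z_J\|+2\|\mu^*\circ z\|\,\|u-u^*\|\le C\eta(\Psi+\|\zeta\|^2).$$

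Both $u\circ y$ and $u^*\circ y$ lie in $\mathcal B$, by Lemma 2(a) and (c). By Lemma 2(b), replacing $L$ by $Q$ in the difference between these two points costs at most $\delta_m(\|\zeta\|+\|(u-u^*)\circ\xi\|)$. So (4) with $v=u^*$ gives, for large $m$,
$$\Theta\le2\omega\Phi(u^*)+1+C\eta(\Psi+\|\zeta\|^2).\tag{10}$$

Next, compare the minimizer $u^*$ with $u$ and with $\bar u=(u+u^*)/2$. We have $Q_0(\bar u)=Q_0(u^*)+\Theta/2-\|\zeta\|_\Omega^2/8$ and $\Phi(\bar u)\le\Phi(u)+\Phi(u^*)$. The two comparisons give
$$\Theta\ge6\omega\{\Phi(u^*)-\Phi(u)\},\qquad \Theta\ge\tfrac{a_1}4\|\zeta\|^2-12\omega\Phi(u).$$
Average these and combine with (10) to obtain
$$\omega\Phi(u^*)+\tfrac{a_1}8\|\zeta\|^2\le9\omega\Phi(u)+1+C\eta(\Psi+\|\zeta\|^2).$$
For $\eta$ small enough, this gives $\|\zeta\|^2\le C\{\Phi(u)+1\}$.

Suppose that $R\ge1$, and put $x=d/R\ge1$. The cap gives $\Phi(u)\le2\lambda Rx^{1-\gamma}$. By (8), (9) and Lemma 2(b),
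$$r=r^*+z+\rho,\qquad\|\rho\|^2\le C\lambda Rx^{1-\gamma}.\tag{11}$$

*Step 3: counting.* Apply (2) to the group of all variables. Every selected null $j$ has
$$|\xi_jr_j|\ge t:=\gamma\lambda(x/2)^{1-\gamma}.$$
We divide these variables into three classes.

(i) At most $R\bar w/\lambda$ of them have $w_j>\lambda x$.

(ii) At most $9\|r^*\circ\xi\|^2/t^2$ of them have $|r_j^*\xi_j|\ge t/3$. Here $Rt^2\ge c\lambda^2dx^{1-2\gamma}\ge c\lambda^2d/d_\gamma$.

(iii) For the others, $\xi_j^2$ and $|\xi_jz_j|$ are at most $\sigma^2\log(\lambda x)$, which is at most $t/3$ for large $\lambda$. So $|\xi_j\rho_j|\ge t/3$, and $\rho_j^2\ge ct^2/\log(\lambda x)$. By (11), their number is at most
$$\frac{CR\log(\lambda x)}{\lambda x^{1-\gamma}}\le\frac{CR\log\lambda}{\lambda}.$$

Altogether,
$$\frac V{R\vee1}\le\frac{\bar w}\lambda+\frac{Cd_\gamma\|r^*\circ\xi\|^2}{\lambda^2d}+\frac{C\log\lambda}\lambda .$$
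Take expectations using Lemma 2(d) and (7), and add the probability that (8) fails.

**Part 2.** Assume $\bar w\le\lambda$, so that the first inequality in (8) holds. Let $u^0$ be the indicator vector of the support of $\beta_0$, and now put $\zeta=b-u^0\circ y$. Since $y-u^0\circ y=\xi-u^0\circ\xi$, the point $u^0\circ y$ lies in $\mathcal B$. The penalty in (1) is at least $\Phi(u)$. So (4) with $v=u^0$ gives
$$\tfrac12\|\zeta\|_\Omega^2+\Phi(u)\le\langle z-\Omega(u^0\circ\xi),\zeta\rangle+2\omega\Phi(u^0)+1+\delta_m\|\zeta\|.$$

Off the support, $\zeta_j=u_j\xi_j$. By (8), the inner product is therefore at most $\Phi(u)+C\Phi(u^0)^{1/2}\|\zeta\|$. Hence $\|\zeta\|^2\le C\Phi(u^0)$. Finally, $b-\mu=\zeta+u^0\circ\xi$ and $\|u^0\circ\xi\|^2\le\Phi(u^0)=\lambda d^{1-\gamma}s^\gamma$.

**Part 3.** For $R_k\ge1$, put $x_k=|A_k|/R_k\ge1$. A selected null $j\in A_k$ has $|\xi_jr_j|\ge\gamma\lambda(x_k/2)^{1-\gamma}$. Either $x_k\le w_j/\lambda$, or $\xi_j^2\le\sigma^2\log(\lambda x_k)$. In the second case, since $\gamma<1/2$,
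$$r_j^2\ge\frac{c\lambda^2x_k^{2-2\gamma}}{\log(\lambda x_k)}\ge\frac{c\lambda^2x_k}{\log\lambda}.$$
Summing over these $j$ and over $k$ gives
$$\sum_k|A_k|\frac{V_k}{R_k\vee1}\le\omega\Big(\frac{d\bar w}\lambda+\frac{C\|r\|^2\log\lambda}{\lambda^2}\Big).$$
Apply Lemma 2(c) and (d), and use $\sum_k|A_k|\ge d$. ∎

### A.4 Proof of Theorem 3

We may again assume that $\lambda$ is large. In part 1, take $s=0$ and $\theta=(\lambda/d)^{\gamma/8}$. In parts 2 and 3, let $\theta$ be a small constant. Take $s=0$ in part 2, and $s=\lceil K_0\lambda\rceil$ in part 3 for a large constant $K_0$. We work on $\{\bar w\le\lambda\}\cap\mathcal E$ and discard further events of probability $o(1)$ as needed.

*Step 1: the model.* Let $H=\operatorname{Cov}(Z)/4$ and $W=\{1,\dots,n\}$. The matrix $H$ agrees with the identity, except that $H_{00}\le1$ with $H_{00}\to1$, and $H_{0j}=H_{j0}=\varrho/\sqrt n$ for $j\in W$. Here
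$$\varrho=\frac{E|Z_1+\dots+Z_n|}{2\sqrt n}\to\sqrt{2/\pi}.$$
So the eigenvalues of $H$ eventually lie in $[1/6,2]$.

We have $\|\beta_0\|_1=O(d\sqrt{\lambda/m})\to0$. The covariance matrices in the definition of $\Omega$ are those of $Z$ reweighted by factors $1+O(\|\beta_0\|_1)$. Also $P(\Delta=1)=1/4+O(\|\beta_0\|_1)$. Hence $\|\Omega-H\|=O(\|\beta_0\|_1)$. Without censoring or clustering, the score is a martingale integral and $\Gamma=\Omega$. This verifies (A1)–(A4).

Since $\|\Omega-H\|h_m\sqrt{\lambda d}\to0$, Lemma 2(b) also holds with $H$ in place of $\Omega$. By the Lindeberg theorem, $y_0$ has a nondegenerate normal limit. Moreover,
$$g:=(Hy)_0=\varrho\theta\sqrt{\lambda n}+O_p(1)\asymp\theta\sqrt{\lambda d},$$
and $(Hy)_j=\theta\sqrt\lambda+z_j+o(1)$ uniformly over $j\in W$.

*Step 2: the selection threshold is high.* Obtain $b'=u'\circ y$ from $b$ by setting the coordinates in $W\cup\{0\}$ to zero. Then $b'\in\mathcal B$, and the block structure of $H$ gives
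$$L(b')-L(b)\le1+\sum_{j\in W\cup\{0\}}\{|b_j(Hy)_j|-cb_j^2\}.$$

The term for $j\in W$ is at most both $|u_jy_j(Hy)_j|$ and $C(Hy)_j^2$. It is therefore at most
$$C\min(|u_j|,1)(\theta^2\lambda+1+\xi_j^2+z_j^2).$$
We have $\lambda\sum_j\min(|u_j|,1)\le\Phi(u)$. With (5), these terms sum to at most $C(\theta^2+\log\lambda/\lambda)\Phi(u)\le\Phi(u)/2$. Global optimality now gives
$$\Phi(u)\le2\Phi(u')+2(|b_0|g-cb_0^2)+2.$$

In part 1, the right side is at most $C\theta^2\lambda d$. In parts 2 and 3, the cap gives $|b_0|\le2|y_0|$, so the right side is $O_p(\sqrt{\lambda d})$.

If $u\ne0$, let $t=\gamma\lambda(d/\|u\|_1)^{1-\gamma}$ be the threshold in (2). In part 1 we obtain $t\ge c\lambda(d/\lambda)^{(1-\gamma)/4}$. In parts 2 and 3 we obtain $t\ge\lambda d^c$ with probability tending to one. In every case, $t/(\lambda+\log d)\to\infty$.

*Step 3: no component is selected.* Suppose that $j\in W$ is selected. By (2), $r_j$ and $b_j$ have the same sign. By Lemma 2(b) and (c),
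$$|r_j|\le|r_j+b_j|=|y_j+H_{0j}(y_0-b_0)|+o(1)\le|y_j|+C\sqrt\lambda .$$
Lemma 2(d) gives $\max_j\xi_j^2\le C\log d$ with probability tending to one. Then $t\le|y_jr_j|\le C(\lambda+\log d)$, which contradicts Step 2.

*Step 4: the score is selected.* Suppose that $b_0=0$. Changing $b_0$ to $x$, with $0<x\le g$, keeps the point in $\mathcal B$. By Step 3, it lowers $L$ by at least $xg-x^2/2-\delta_mx\ge xg/3$.

In part 1, take $x=g$. The gain is at least $c\lambda d(\lambda/d)^{\gamma/4}$. The penalty is
$$\lambda d^{1-\gamma}(g/|y_0|)^\gamma=O_p\{\lambda d(\lambda/d)^{\gamma/2}\},$$
which is of smaller order.

In part 2, take $x=|y_0|$, which respects the cap. The gain is at least $c\sqrt{\lambda d}\,|y_0|$, and the penalty is $\lambda d^{1-\gamma}=o(\sqrt{\lambda d})$.

In both parts, $b_0=0$ contradicts optimality with probability tending to one. So $V=R=1$ with probability at least $1-2/\lambda-o(1)$.

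In part 3, Lemma 2(c) gives $u_j=1+o(1)$ for each of the last $s$ variables. Taking $x=|y_0|$ therefore raises the penalty by at most $\lambda\sqrt{d/s}\le\sqrt{\lambda d/K_0}$. The gain exceeds this when $|y_0|>C/\sqrt{K_0}$. For large $K_0$, that event has limiting probability at least $3/4$. Hence $V=1$ and $R=s+1$ with probability at least $3/4-2/\lambda-o(1)$, and
$$\liminf\mathrm{FDR}\ge\frac1{2(s+1)}\ge\frac c\lambda .\qquad∎$$
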